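\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\begin{frontmatter}
\title{Short proofs of technical properties of Ranked Nodes Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ranked nodes method (RNM) generates conditional probability tables of Bayesian networks from a few parameters given by an expert. Laitila and Virtanen proved that if a child node and its parent nodes have equally many states, the two most probable states of the child are consecutive in every generated distribution. This paper gives a short proof that compares only neighbouring states, by a single reflection. The proof also shows that the whole distribution is unimodal, and it allows the parents to have more states than the child. A result of the same authors on the weight expression WMIN is given a short proof as well.
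\end{abstract}
\end{frontmatter}

\section{Introduction}

In a Bayesian network, the dependence of a child node on its parent nodes is recorded in a conditional probability table (CPT). Such a table is often too large for an expert to fill in entry by entry. For nodes with ordered states, Fenton \textit{et al.} \cite{fenton} introduced the ranked nodes method (RNM), which computes the table from a weight expression, a set of weights, and a variance parameter. The theoretical basis of RNM is examined in \cite{lv2020}, and its use is developed further in \cite{lv2022}.

The main result of Laitila and Virtanen in \cite[Proposition 1]{lv2021} states that when all the nodes have $m$ states, the two most probable states of the child node are always consecutive. Each distribution generated with RNM is an average of discretized truncated normal distributions with different mean parameters. A single such component is known to be unimodal, see Shaham \textit{et al.} \cite[Section 4.2]{shaham} and Ben Razon \textit{et al.} \cite[Lemma 1]{benrazon}. The difficulty lies in the averaging, which can create several peaks. General criteria for mixtures to be unimodal are found in \cite{kemperman}.

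The proof in \cite{lv2021}, which is the only earlier one known to the present author, has three stages. First, the mean parameters are shown to span an interval of length $1/m$, one weight expression at a time. Second, the masses that a component gives to two arbitrary states are compared through limits of Riemann sums, in two cases. Third, three positions of the smallest mean parameter are distinguished. For each position, the components are split into as many as three groups, and the leading states are ranked within every group.

The proof in this paper keeps from \cite{lv2021} the idea of confining the mean parameters to an interval of length $1/m$. This is done for all the weight expressions at once, by the standard argument for order-preserving maps that commute with the addition of constants, cf.\ Crandall and Tartar \cite{ct}. The second and third stages are replaced by a reflection in the common endpoint of two neighbouring states. The reflection orders all neighbouring pairs except at most one, and the order of that pair is not needed. Behind this is the folklore observation that a sum of unimodal sequences is unimodal if their peaks are confined to two adjacent positions. None of the results mentioned above is assumed in the proofs.

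Section \ref{sec:rnm} defines RNM. Section \ref{sec:main} proves the main result and then considers nodes with unequal numbers of states. Section \ref{sec:wmin} gives a short proof of the other proposition of \cite{lv2021}, which determines when WMIN reduces to WMEAN. Section \ref{sec:concl} concludes the paper.

\section{Ranked Nodes Method}\label{sec:rnm}

The formulation below is that of \cite{lv2021}. If a ranked node has $m$ states, its $k$th state is identified with the state interval $[\frac{k-1}{m},\frac{k}{m}]$. The influence of parent nodes $X_1,\ldots,X_n$ on a child node $X_C$ is described by a weight expression $f$, which is one of the following functions of $\bz=(z_1,\ldots,z_n)$:
\begin{align*}
\mathrm{WMEAN}(\bz)&=\sum_{i}w_iz_i, && w_i\geq 0,\quad \sum_i w_i=1,\\
\mathrm{WMIN}(\bz)&=\min_i\frac{w_iz_i+\sum_{j\neq i}z_j}{w_i+n-1}, && w_i\geq 1,\\
\mathrm{WMAX}(\bz)&=\max_i\frac{w_iz_i+\sum_{j\neq i}z_j}{w_i+n-1}, && w_i\geq 1,\\
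\mathrm{MIXMINMAX}(\bz)&=w\min_i z_i+(1-w)\max_i z_i, && 0\leq w\leq 1.
\end{align*}

Fix a state of each parent node. In each of the corresponding state intervals, choose $s$ equally spaced sample points, including both endpoints. Selecting one point per parent gives the vectors $\bz^r$, $r=1,\ldots,s^n$, and the mean parameters $\mu_r=f(\bz^r)$. Given a variance parameter $\sigma^2>0$, let
\begin{equation}\label{eq:g}
g_r(u)=C_r\exp\left(-\frac{(u-\mu_r)^2}{2\sigma^2}\right),\qquad u\in[0,1],
\end{equation}
where the constant $C_r>0$ makes $g_r$ integrate to one. The conditional probability that RNM assigns to the $k$th of the $m$ states of $X_C$ is
\begin{equation}\label{eq:P}
P_k=\frac{1}{s^n}\sum_{r=1}^{s^n}\int_{(k-1)/m}^{k/m}g_r(u)\,du.
\end{equation}

\section{Consecutiveness of two most probable states}\label{sec:main}

This section establishes the following result, which contains Proposition 1 of \cite{lv2021}.

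\begin{proposition}\label{prop1}
Suppose that $X_1,\ldots,X_n$ and $X_C$ all have $m\geq 2$ states. Take any of the four weight expressions, any feasible weights, any $\sigma^2>0$, any $s\geq 2$, and any states of the parent nodes. Then
\begin{equation}\label{eq:claim}
P_j>\min\{P_i,P_l\}\qquad\text{whenever }1\leq i<j<l\leq m.
\end{equation}
In particular, the two most probable states of $X_C$ are consecutive, however ties are broken.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop1}}

Write $\one=(1,\ldots,1)$. The function $f$ is nondecreasing in each variable and satisfies $f(\bz+t\one)=f(\bz)+t$, because the coordinate functions have these two properties and weighted averages, minima, and maxima preserve them. Let $\ba$ be the vector of left endpoints of the parents' state intervals, and put $c=f(\ba)\in[0,1)$. Every $\bz^r$ lies coordinatewise between $\ba$ and $\ba+\frac1m\one$, which are themselves among the $\bz^r$. Hence
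\begin{equation}\label{eq:range}
c\leq\mu_r\leq c+\tfrac1m\quad\text{for all }r,\text{ and both bounds are attained.}
\end{equation}

For $1\leq k<m$, reflecting the $k$th state interval onto the next one in Eq. \eqref{eq:P} gives
\begin{equation}\label{eq:reflect}
P_{k+1}-P_k=\frac{1}{s^n}\sum_{r=1}^{s^n}\int_0^{1/m}\left[g_r\left(\tfrac km+t\right)-g_r\left(\tfrac km-t\right)\right]dt.
\end{equation}
The $r$th integral has the sign of $\mu_r-\frac km$, since by Eq. \eqref{eq:g}
\[
\frac{g_r(\frac km+t)}{g_r(\frac km-t)}=\exp\left(\frac{2t(\mu_r-\frac km)}{\sigma^2}\right).
\]
By Eq. \eqref{eq:range}, the sum in Eq. \eqref{eq:reflect} is therefore positive if $k\leq mc$ and negative if $k\geq mc+1$. With $q=\lfloor mc\rfloor+1$, this yields
\begin{equation}\label{eq:chains}
P_1<\cdots<P_q\qquad\text{and}\qquad P_{q+1}>\cdots>P_m,
\end{equation}
where the second chain is empty if $q=m$.

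Now let $i<j<l$. If $j\leq q$, then $P_j>P_i$, and otherwise $P_j>P_l$. This proves Eq. \eqref{eq:claim}. Two nonconsecutive states thus cannot be the two most probable ones, because any state between them is strictly more probable than one of them. \qed

\subsection{Unimodality and unequal numbers of states}

Whichever of $P_q$ and $P_{q+1}$ is larger, Eq. \eqref{eq:chains} shows that the distribution is unimodal. Every mode is one of the states $q$ and $q+1$, and $q$ depends on neither $\sigma^2$ nor $s$.

Proposition \ref{prop1} remains true when $X_C$ has $m$ states and each parent $X_i$ has $m_i\geq m$ states. The vectors $\bz^r$ still lie between $\ba$ and $\ba+\frac1m\one$, so the inequalities in Eq. \eqref{eq:range} hold. The attainment of the bounds served only to ensure that the integrals in Eq. \eqref{eq:reflect} do not all vanish, and for this it suffices that the $\mu_r$ are not all equal. That is still so, as the left endpoints give the value $c$ and the right endpoints give at least $c+1/\max_i m_i$.

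Some restriction on the numbers of states is necessary. Let a single parent with three states be in its middle state, let $m=8$, and let $s=3$. The mean parameters are $\frac13$, $\frac12$, and $\frac23$. As $\sigma^2\to0$,
\[
(P_1,\ldots,P_8)\longrightarrow\left(0,0,\tfrac13,\tfrac16,\tfrac16,\tfrac13,0,0\right),
\]
so for small $\sigma^2$ the two most probable states are the third and the sixth.

\section{Reduction of WMIN to WMEAN}\label{sec:wmin}

Let all the nodes again have $m$ states. Suppose that the parent $X_i$ is in its lowest state and all other parents are in their highest states. The arguments of the weight expression then range over
\[
B=\left\{\bz~\middle|~z_i\in\left[0,\tfrac1m\right],~z_j\in\left[1-\tfrac1m,1\right]\text{ for all }j\neq i\right\}.
\]
Write $\mathrm{WMIN}(\bz)=\min_j y_j$, where
\[
y_j=\frac{w_jz_j+\sum_{t\neq j}z_t}{w_j+n-1}.
\]
Each $y_j$ has the form of WMEAN. The next result tells when the minimum is always attained by $y_i$.

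\begin{proposition}\label{prop2}
Let $n,m\geq2$ and fix $w_i\geq1$. The identity $\mathrm{WMIN}(\bz)=y_i$ holds for all $\bz\in B$ and all weights $w_j\geq1$, $j\neq i$, if and only if
\begin{equation}\label{eq:cond}
(m-2)w_i\geq n-2.
\end{equation}
\end{proposition}

If $n\leq m$, Eq. \eqref{eq:cond} holds for every $w_i\geq1$. If $n>m$, it reads $w_i\geq\frac{n-2}{m-2}$, and no weight satisfies it when $m=2$. These are the two assertions of Proposition 2 of \cite{lv2021}, apart from the trivial case $n=1$. The proof below starts from the same rewriting of $y_j$ as in \cite{lv2021}, but obtains both assertions from one inequality.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop2}}

With $\bar z=\frac1n\sum_t z_t$,
\[
y_j=\alpha_jz_j+(1-\alpha_j)\bar z,\qquad \alpha_j=\frac{w_j-1}{w_j+n-1},
\]
and $\alpha_j$ runs through $[0,1)$ as $w_j$ runs through $[1,\infty)$. On $B$, the coordinate $z_i$ is the smallest one, so $y_i\leq\bar z$. Hence, for $j\neq i$, the inequality $y_i\leq y_j$ holds for all $w_j\geq1$ if and only if $y_i\leq z_j$. Indeed, sufficiency follows because $y_j$ is a weighted average of $z_j$ and $\bar z$, and necessity follows by letting $\alpha_j\to1$. Finally, on $B$,
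\[
(w_i+n-1)(z_j-y_i)=w_i(z_j-z_i)+\sum_{t\neq i,j}(z_j-z_t)\geq\frac{(m-2)w_i-(n-2)}{m},
\]
with equality when $z_i=\frac1m$, $z_j=1-\frac1m$, and all other coordinates equal $1$. Thus $y_i\leq z_j$ throughout $B$ exactly when Eq. \eqref{eq:cond} holds. \qed

\section{Conclusion}\label{sec:concl}

This paper gave short, self-contained proofs of both propositions of \cite{lv2021}. For the main one, a reflection shows that the probabilities increase to the left of all the mean parameters and decrease to their right. The mean parameters lie so close together that at most one comparison remains open, and either outcome gives a unimodal distribution. The argument also covers parent nodes with more states than the child node, which partly addresses the question on varying numbers of states raised in \cite{lv2021}. When the child has more states than a parent, the conclusion can fail, and determining exactly when it holds is left for future research.

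\begin{thebibliography}{9}

\bibitem{fenton}
N.~Fenton, M.~Neil, J.~Caballero, Using ranked nodes to model qualitative judgments in Bayesian networks, IEEE Transactions on Knowledge and Data Engineering 19~(10) (2007) 1420--1432.

\bibitem{lv2020}
P.~Laitila, K.~Virtanen, On theoretical principle and practical applicability of ranked nodes method for constructing conditional probability tables of Bayesian networks, IEEE Transactions on Systems, Man, and Cybernetics: Systems 50~(5) (2020) 1943--1955.

\bibitem{lv2022}
P.~Laitila, K.~Virtanen, Advancing construction of conditional probability tables of Bayesian networks with ranked nodes method, International Journal of General Systems (2022), doi:10.1080/03081079.2022.2086541.

\bibitem{lv2021}
P.~Laitila, K.~Virtanen, Technical properties of Ranked Nodes Method, arXiv:2107.12747 (2021).

\bibitem{shaham}
U.~Shaham, I.~Zaidman, J.~Svirsky, Deep ordinal regression using optimal transport loss and unimodal output probabilities, arXiv:2011.07607 (2020).

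\bibitem{benrazon}
G.~Ben Razon, D.~Bazar, J.~Svirsky, U.~Shaham, Unimodal, calibrated, and order-aware: A deep architecture for reliable ordinal regression, arXiv:2612.05653 (2026).

\bibitem{kemperman}
J.~H.~B. Kemperman, Mixtures with a limited number of modal intervals, The Annals of Statistics 19~(4) (1991) 2120--2144.

\bibitem{ct}
M.~G. Crandall, L.~Tartar, Some relations between nonexpansive and order preserving mappings, Proceedings of the American Mathematical Society 78~(3) (1980) 385--390.

\end{thebibliography}

\end{document}
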